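# The number of model solves needed for goal-oriented linear Bayesian design: Nearly matching bounds for sensor budgets above the effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented optimal experimental design (GOOED) for linear Gaussian inverse problems is usually made affordable by compressing the model offline. This takes a few model solves for every significant eigenvalue $\lambda_j$ of the data covariance that the goal leaves unexplained. We show that, when the spectrum decays algebraically, most of these solves are unnecessary. Consider $d$ candidate sensors, a goal of fixed dimension, and a budget $r\gtrsim\varepsilon^{-1}d_{\rm eff}\log d+\varepsilon^{-2}$, where $d_{\rm eff}$ is the effective dimension. Whenever $R\le q$ and $\lambda_q\le\varepsilon R^2$, a randomized algorithm finds $r$ sensors whose expected information gain is within $O(\varepsilon)$ of the global optimum, using $q$ solves in $R$ sequential rounds, up to logarithmic factors. For scalar goals, small $\varepsilon$, $d\ge3r$ and $r\gtrsim q\varepsilon^{-1/2}\log(1/\varepsilon)$, the same condition is necessary in the worst case for every randomized algorithm, again up to logarithmic factors. For $\lambda_j=rj^{-\alpha}$ with $\alpha>1$ and fixed accuracy, the optimal cost is about $r^{1/(\alpha+2)}$ solves, which is also the conjugate gradient bound for a single inversion. Methods with a bounded number of rounds need order $r^{1/\alpha}$.

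## 1. Introduction

Sensors are often placed to support a prediction, such as the concentration of a contaminant at a building. The underlying parameter field matters only through that prediction. When the model is a partial differential equation (PDE), the cost of choosing the sensors is dominated by forward and adjoint solves. Each candidate design defines its own inverse problem, so design is generally regarded as much more expensive than inversion.

The standard remedy is to compress the model once and then optimize the compressed model [2, 24]. Goal-oriented criteria and approximations were developed in [3, 19]. Wu, Chen and Ghattas [24] split the data covariance into a part explained by the goal and a remainder $\Delta\mathbf H_d$. They approximate both offline by randomized SVD, and maximize the expected information gain (EIG) online by swapping sensors. The first part has rank one in their experiments, so nearly all solves are spent on the remainder. Offline compression is still central to recent work [1]. Near-optimal discrete designs can be obtained by convex relaxation and rounding once the budget exceeds an effective dimension [8], but that guarantee assumes explicit access to the model.

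We ask how many solves goal-oriented design actually requires. In particular, must one pay for the numerical rank of $\Delta\mathbf H_d$ in order to learn about a single number?

The closest answers concern other problems. For linear systems, the number of matrix-vector products is well understood [5, 7, 15]. For $\ell_2$–$\ell_1$ matrix games, Karmarkar, O'Carroll and Sidford [12] recently proved an $\tilde O(\varepsilon^{-2/3})$ bound, matching the deterministic lower bound of [13]; see [25] for randomized algorithms. These games are related, through Elfving's theorem [17], to relaxed design for a scalar goal with repeated measurements. Their bound uses only row norms, which corresponds to eigenvalue decay $1/j$. It does not exploit faster decay or produce a discrete design.

**Contributions.** Let $\lambda_j$ be the eigenvalues of the noise-whitened $\Delta\mathbf H_d$. We show that the cost of design, for $q$ solves arranged in $R\le q$ sequential rounds, is governed by the inequality

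$$\lambda_q\le\varepsilon R^2. \tag{1.1}$$

1. For goals of fixed dimension and budgets above the effective dimension, in the sense of (3.9), condition (1.1) is sufficient up to logarithmic factors (Theorem 3.4). The algorithm builds a low-rank approximation whose test vectors are the estimator weights of the current design. It also returns an upper bound on the optimal EIG.
2. For scalar goals and any prescribed bound on the spectrum, (1.1) is necessary up to powers of $\log(1/\varepsilon)$ (Theorem 4.2). This holds for all randomized algorithms, provided $\varepsilon$ is small, $d\ge3r$ and $r\gtrsim q\varepsilon^{-1/2}\log(1/\varepsilon)$.

For bounded $R$, (1.1) is the truncation rule of an offline low-rank approximation. Paying for the numerical rank, as in [24], is therefore essentially unavoidable for offline methods in the worst case. For $R=q$, it gives the classical bound on the number of conjugate gradient (CG) steps for *one* inversion.

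The upper bound combines entropic smoothing [16] with minimization over the span of past gradients, as in [10, 14]. Its determinant argument is in the spirit of the analysis of greedy reduced bases in [9]. Learning a matrix in the local norms of the entropy, while controlling how these norms move, is an idea of [12]. Here we show that a whole run of iterates is dominated by a polylogarithmic multiple of one feasible design. The lower bound builds on the self-similarity of Gaussian matrices under queries [5].

Section 2 gives the setting, Section 3 the algorithm and Section 4 the lower bound. Section 5 derives rates for PDE models.

## 2. Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order and padded with zeros. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

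### 2.1. Linear Bayesian inverse problem

Let $\mathbf m\sim\mathcal N(\mathbf m_{\rm pr},\Gamma_{\rm pr})$. The data at the $d$ candidate sensors satisfy $\mathbf y\mid\mathbf m\sim\mathcal N(\mathbf F_d\mathbf m,\Gamma_{\rm n})$, with $\Gamma_{\rm n}$ diagonal and positive definite. The goal is $\boldsymbol\rho=\mathbf P\mathbf m\in\mathbb R^p$, with invertible prior covariance $\Sigma_{\rm pr}$.

Put $A=\Gamma_{\rm n}^{-1/2}\mathbf F_d\Gamma_{\rm pr}^{1/2}$, with rows $a_i^T$. The $p$ columns of $\Gamma_{\rm pr}^{1/2}\mathbf P^*\Sigma_{\rm pr}^{-1/2}$ are orthonormal. They cost $p$ applications of $\mathbf P^*$, and we regard them as given. Taking them as the first coordinate directions, write

$$A=[\,G\ \ B\,],\qquad \Delta=BB^T .$$

Then $GG^T$ and $\Delta$ are the noise-whitened forms of $\mathbf H_d^\rho$ and $\Delta\mathbf H_d$ in [24].

### 2.2. Expected information gain for sensor placement

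For $z\in[0,1]^d$, let $Z=\operatorname{diag}(z)$ and $M(z)=I+A^TZA$. The Schur complement of $M(z)$ on the goal coordinates is

$$J(z)=I+G^TZ^{1/2}(I+Z^{1/2}\Delta Z^{1/2})^{-1}Z^{1/2}G .$$

Set $\Psi(z)=\frac12\log\det J(z)$. When $z$ is the indicator of a sensor set $S$, this is the goal-oriented EIG of [24], and we write $\Psi(S)$. Schur complements are monotone and homogeneous. Hence, for $0<\varepsilon\le\frac12$,

$$M(z')\succeq(1-\varepsilon)M(z)\quad\Longrightarrow\quad\Psi(z')\ge\Psi(z)-p\varepsilon. \tag{2.1}$$

For real $1\le r<d$, let

$$\mathcal Z_r=\Big\{z\in[0,1]^d:\sum_i z_i=r\Big\},\qquad\Psi_r^*=\max_{z\in\mathcal Z_r}\Psi(z).$$

The number $\Psi_r^*$ is at least the EIG of every set of $r$ sensors.

### 2.3. Cost model

A *solve* is a product of $A$ or $A^T$ with a vector. A *round* is a collection of solves whose inputs are fixed before any of their results is seen. Computing $G$ takes $p$ solves in one round. The randomized SVD of [24] uses a bounded number of rounds. We count only solves and rounds. Arithmetic is exact, and explicitly given concave maximization problems are solved exactly.

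Fix $0<\varepsilon\le\frac12$. For a positive semidefinite $d\times d$ matrix $\Delta'$, define

$$\bar\lambda_j(\Delta')=\max_{z\in\mathcal Z_r}\lambda_j(Z^{1/2}\Delta'Z^{1/2}),\qquad N(\Delta')=\min\{j\ge1:\bar\lambda_j(\Delta')\le\varepsilon j^2\}.$$

Note that $\bar\lambda_j(\Delta')\le\lambda_j(\Delta')$ and $N(\Delta')\le d+1$. We also set

$$d_{\rm eff}=p+\max_{z\in\mathcal Z_r}\sum_j\min\{1,\lambda_j(Z^{1/2}\Delta Z^{1/2})\},\qquad\Lambda=1+\|A\|^2,\qquad L=\log\frac{ed\Lambda}{\varepsilon}.$$

The eigenvalues of $Z^{1/2}\Delta'Z^{1/2}$ are nondecreasing in $z$. Thus $N$ and $d_{\rm eff}$ are nondecreasing in $r$.

## 3. Goal-oriented design with few model solves

### 3.1. Low-rank approximation

A test matrix $\Omega$ and the product $\Delta\Omega$ determine the Nyström approximation

$$\hat\Delta=\Delta\Omega(\Omega^T\Delta\Omega)^+\Omega^T\Delta=BPB^T,$$

where $P$ is the orthogonal projector onto the range of $B^T\Omega$. Define $\hat J$ and $\hat\Psi$ by replacing $\Delta$ with $\hat\Delta$. For a design $z$, let

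$$X=Z^{1/2}(I+Z^{1/2}\hat\Delta Z^{1/2})^{-1}Z^{1/2}G\,\hat J(z)^{-1/2},\qquad D=(I-P)B^TX. \tag{3.1}$$

The columns of $X$ are normalized weights with which the approximate model estimates the goal from the data. The residual

$$|D|^2=\operatorname{tr}X^T(\Delta-\hat\Delta)X$$

can be computed from $\Delta X$.

We use the Gauss–Markov variational form of the information matrix [17]. For a positive definite $\Theta\in\mathbb R^{p\times p}$ and a matrix $U$ with $p$ columns, let $E=G\Theta+BU$, with rows $e_i^T$, and define

$$\mathcal L(\Theta,U,z)=\frac12\Big(|\Theta|^2+|U|^2+\sum_iz_i|e_i|^2-p\Big)-\log\det\Theta .$$

This function is affine in $z$ and $1$-strongly convex in $(\Theta,U)$.

**Lemma 3.1.** *For any orthogonal projector $P$, with $\hat\Delta=BPB^T$,*

$$\hat\Psi(z)=\min\{\mathcal L(\Theta,U,z):\Theta\succ0,\ PU=U\}.$$

*At the minimizer, $ZE=X$, $\sum_iz_i|e_i|^2\le p$, and the gradient of $\mathcal L$ in $(\Theta,U)$ is $(0,D)$. Consequently $\hat\Psi$ is concave and nondecreasing in $z$, does not increase when the range of $P$ grows, and satisfies*

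$$0\le\hat\Psi(z)-\Psi(z)\le\tfrac12|D|^2. \tag{3.2}$$

*Proof.* For fixed $\Theta$, the normal equations are $U=-PB^TZE$. Thus $E=G\Theta-\hat\Delta ZE$, which gives

$$ZE=Z^{1/2}(I+Z^{1/2}\hat\Delta Z^{1/2})^{-1}Z^{1/2}G\Theta,\qquad|\Theta|^2+|U|^2+\sum_iz_i|e_i|^2=\operatorname{tr}(\Theta\hat J\Theta).$$

The gradient in $\Theta$ vanishes at $\Theta=\hat J^{-1/2}$. There the trace equals $p$ and $\mathcal L=\hat\Psi(z)$. The gradient in $U$ is $U+B^TZE=D$. Taking $P=I$ shows that $\Psi(z)$ is the unconstrained minimum, so strong convexity gives (3.2). The other claims follow from the minimum formula. ∎

### 3.2. Design optimization

The approximate model overestimates the EIG of every design. It therefore only needs to be accurate at its own maximizer, and we refine it there. To keep the maximizer from moving too quickly, we add an entropy term. Put

$$\mathcal H(z)=\sum_iz_i(1-\log z_i),\qquad\ell=\log(ed/r),$$

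so that $0\le\mathcal H\le r\ell$ on $\mathcal Z_r$.

> **Algorithm 1. Design-driven low-rank approximation**
>
> **Input:** $G$, $r$, $\varepsilon$, and an initial pair $(\Omega,\Delta\Omega)$, possibly empty.
>
> Set $\eta=\max\{p\varepsilon,\frac12\log\det(I+G^TG)\}$ and repeat:
>
> 1. Form $\hat\Delta$ and set $\mu=\eta/(r\ell)$.
> 2. Let $z$ maximize $\hat\Psi+\mu\mathcal H$ over $\mathcal Z_r$.
> 3. Form $X$ by (3.1), and compute $\Delta X$ and $|D|^2$.
> 4. If $|D|^2\le\eta$ and $\eta\le p\varepsilon$, return $z$ and $\hat\Psi(z)$.
> 5. Append $X$ to $\Omega$. If $|D|^2\le\eta$, halve $\eta$.

Each iteration costs $2p$ solves in two rounds.

**Theorem 3.2.** *Let $\hat\Delta_0$ be the initial approximation and $N=N(\Delta-\hat\Delta_0)$. Algorithm 1 stops after at most $CNL^4$ iterations. At termination,*

$$\Psi_r^*\le\hat\Psi(z)+p\varepsilon,\qquad|D|^2\le p\varepsilon,\qquad\Psi(z)\ge\Psi_r^*-\tfrac32p\varepsilon. \tag{3.3}$$

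*Proof.* Since $0\le\mu\mathcal H\le\eta$, every iterate satisfies

$$\Psi_r^*\le\max_{\mathcal Z_r}\hat\Psi\le\hat\Psi(z)+\eta\le\Psi(z)+\eta+\tfrac12|D|^2. \tag{3.4}$$

This proves (3.3). Call the iterations sharing a value of $\eta$ a *stage*. There are at most $CL$ stages, and $\eta\ge p\varepsilon/2$ in each. It remains to show that a stage has at most $CNL^3$ iterations.

Fix a stage. A subscript $t$ denotes quantities at iteration $t$, and $(\Theta_t,U_t)$ is the minimizer of Lemma 3.1 at $z_t$. The function

$$f(\Theta,U)=\max_{z\in\mathcal Z_r}\big[\mathcal L(\Theta,U,z)+\mu\mathcal H(z)\big]$$

is $1$-strongly convex. Let $(\Theta^*,U^*)$ be its minimizer.

By the minimax theorem, $\mathcal L+\mu\mathcal H$ has a saddle point under the constraint $P_tU=U$. Strict convexity and concavity identify this point as $(\Theta_t,U_t,z_t)$. Hence

$$\delta_t:=f(\Theta_t,U_t)-f(\Theta^*,U^*)=\max_{\mathcal Z_r}(\hat\Psi_t+\mu\mathcal H)-\max_{\mathcal Z_r}(\Psi+\mu\mathcal H).$$

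In the first stage $\delta_t\le2\eta$. In a later stage, (3.4) at the end of the preceding stage gives $\max\hat\Psi_t\le\Psi_r^*+3\eta$. Thus $\delta_t\le4\eta$ in all cases.

*Step 1: movement is controlled by progress.* The design $z_t$ maximizes $\frac12\sum_iz_i|e_{t,i}|^2+\mu\mathcal H(z)$ over $\mathcal Z_r$. Its entries are positive, and the optimality conditions read

$$\tfrac12|e_{t,i}|^2=\tau_t+\mu\log z_{t,i}+\nu_{t,i},$$

where $\nu_{t,i}\ge0$, and $\nu_{t,i}=0$ unless $z_{t,i}=1$. Some entry is below one, so $\tau_t>0$. Multiply by $z_{t,i}$, sum over $i$, and use Lemma 3.1. We obtain

$$|e_{t,i}|^2\le2(\tau_t+\nu_{t,i}),\qquad\tau_t\le\frac{p/2+\eta}{r},\qquad\frac{\tau_t}{\mu}\le\frac{2\ell}{\varepsilon}. \tag{3.5}$$

Let $s<t$ belong to the stage. The optimality conditions at $s$ give

$$f(\Theta_s,U_s)-\mathcal L(\Theta_s,U_s,z_t)-\mu\mathcal H(z_t)=\mu\sum_iz_{t,i}\log\frac{z_{t,i}}{z_{s,i}}+\sum_i\nu_{s,i}(1-z_{t,i}).$$

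The pair $(\Theta_s,U_s)$ is feasible in the minimization that defines $(\Theta_t,U_t)$. Expanding about that minimizer gives

$$\mathcal L(\Theta_s,U_s,z_t)-\mathcal L(\Theta_t,U_t,z_t)\ge\tfrac12\sum_iz_{t,i}|e_{t,i}-e_{s,i}|^2 .$$

Add these relations and use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$:

$$\delta_s-\delta_t\ge\tfrac12\sum_iz_{t,i}|e_{t,i}-e_{s,i}|^2+\mu\,|\sqrt{z_t}-\sqrt{z_s}|^2+\sum_i\nu_{s,i}(1-z_{t,i}). \tag{3.6}$$

In particular, $\delta_t$ is nonincreasing.

Now let $\bar z\ge\max(z_s,z_t)$ entrywise. Row $i$ of $X_t-X_s$ is $z_{t,i}(e_{t,i}-e_{s,i})+(z_{t,i}-z_{s,i})e_{s,i}$. By (3.5), its squared norm divided by $\bar z_i$ is at most

$$2z_{t,i}|e_{t,i}-e_{s,i}|^2+16\tau_s(\sqrt{z_{t,i}}-\sqrt{z_{s,i}})^2+4\nu_{s,i}(1-z_{t,i}).$$

Summing over $i$ and using (3.6) yields

$$|\bar Z^{-1/2}(X_t-X_s)|^2\le\frac{32\ell}{\varepsilon}(\delta_s-\delta_t). \tag{3.7}$$

*Step 2: one design dominates a whole window.* Choose $T=2^k$ with

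$$T\ge NL,\qquad T\ge80\ell(k+1)N .$$

Since $N\le d+1$ and $\ell\le L$, we may take $T\le CNL^2$ and $k\le CL$. Consider iterations $t_0,\dots,t_0+T$ of the stage, and let $\bar z$ be the entrywise maximum of their designs.

Each difference $\sqrt{z_t}-\sqrt{z_{t_0}}$ is a sum of increments over dyadic intervals, with at most one interval of each of the $k+1$ lengths. For a fixed length, (3.6) shows that the squared norms of all the increments sum to at most $\delta_{t_0}/\mu\le4r\ell$. In each coordinate, bound the increment used by the root of the sum of squares of all increments of that length. The triangle inequality then gives the Rademacher–Menshov estimate

$$|\sqrt{\bar z}|\le\sqrt r+2(k+1)\sqrt{r\ell}.$$

Thus $\sum_i\bar z_i\le c_Tr$, where $c_T=9\ell(k+1)^2$. Also $\bar z\le1$, so $\bar z/c_T$ lies below an element of $\mathcal Z_r$.

Put $\tilde B=\bar Z^{1/2}B(I-P_0)$, where $P_0$ is the projector of the initial approximation. Its singular values satisfy $\sigma_j(\tilde B)^2\le c_T\bar\lambda_j(\Delta-\hat\Delta_0)$. These $\bar\lambda_j$ are at most $\varepsilon N^2$ for $j\ge N$, and at most $\Lambda\le e^L\varepsilon N^2$ for $j<N$. Since $T\ge NL$,

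$$\Big(\prod_{j\le T}\sigma_j(\tilde B)^2\Big)^{1/T}\le e\,c_T\,\varepsilon N^2 .$$

*Step 3: a determinant bound.* Suppose that $|D_t|^2>\eta$ for all $t_0<t\le t_0+T$. Let $Y_t=\bar Z^{-1/2}(X_t-X_{t-1})$. The columns of $B^TX_s$ lie in the range of $P_t$ whenever $s<t$. Therefore

$$D_t=(I-P_t)\tilde B^TY_t,\qquad(I-P_t)\tilde B^TY_s=0\quad(t_0<s<t).$$

For each $t$, choose a column index at which the ratio of the column norms of $D_t$ and $Y_t$ is at least $|D_t|/|Y_t|$. Normalize these two columns to unit vectors $v_t$ and $y_t$.

The vector $v_t$ lies in the range of $P_{t+1}-P_t$, so the $v_t$ are orthonormal. The $T\times T$ matrix $(v_t^T\tilde B^Ty_s)_{t,s}$ is triangular, and its diagonal entries are at least $|D_t|/|Y_t|$. By the Cauchy–Binet formula and Hadamard's inequality, its determinant is at most $\prod_{j\le T}\sigma_j(\tilde B)$.

Combine this with Step 2, (3.7) and the arithmetic–geometric mean inequality:

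$$\Big(\prod_t|D_t|^2\Big)^{1/T}\le e\,c_T\,\varepsilon N^2\cdot\frac{32\ell}{\varepsilon}\cdot\frac{\delta_{t_0}}{T}\le\frac{T\delta_{t_0}}8 . \tag{3.8}$$

*Step 4: the gap halves.* Let $\alpha_t=|(P_{t+1}-P_t)U^*|$. Convexity of $\mathcal L(\cdot,\cdot,z_t)$ gives

$$\delta_t\le\langle D_t,U_t-U^*\rangle\le|D_t|\,\alpha_t .$$

Orthogonality and strong convexity of $f$ give

$$\sum_{t>t_0}\alpha_t^2\le|U^*-U_{t_0}|^2\le2\delta_{t_0}.$$

Taking geometric means over the window and using (3.8),

$$\delta_{t_0+T}^2\le\frac{T\delta_{t_0}}8\cdot\frac{2\delta_{t_0}}T=\frac{\delta_{t_0}^2}4 .$$

So every window in which the stage does not end halves the gap. By (3.8), such a window also requires $\delta_{t_0}>8\eta/T$. The gap starts at no more than $4\eta$, so there are at most $k$ such consecutive windows. The stage therefore has at most $CkT\le CNL^3$ iterations. ∎

### 3.3. Sensor selection

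To round the relaxed design, we need the posterior variance at every candidate. We estimate all of them from a few posterior samples, following the leverage score estimator of [20].

**Lemma 3.3.** *Let $z\in\mathcal Z_r$, $\kappa_i=a_i^TM(z)^{-1}a_i$ and $N=N(\Delta-\hat\Delta_0)$. With probability at least $0.98$, one can compute numbers $\tilde\kappa_i\in[\kappa_i,9\kappa_i]$, $1\le i\le d$, using $CNL^2$ solves in $CNL$ rounds.*

*Proof.* Put $K=I+Z^{1/2}AA^TZ^{1/2}$. For independent standard Gaussian vectors $\gamma,\gamma'$, let

$$y=Z^{1/2}A\gamma+\gamma',\qquad\theta=\gamma-A^TZ^{1/2}K^{-1}y .$$

Then $\theta\sim\mathcal N(0,M(z)^{-1})$. Take $C\log d$ independent samples. With probability at least $0.99$, the root mean square of $a_i^T\theta$ lies in $[\frac34,\frac54]\sqrt{\kappa_i}$ for every $i$.

Compute $K^{-1}y$ up to an error $u$ with residual $|Ku|\le\frac14$. The resulting error in $\theta$ has squared $M(z)$-norm $u^T(K-I)Ku\le\frac1{16}$. It therefore changes $a_i^T\theta$ by at most $\frac14\sqrt{\kappa_i}$. We take $\tilde\kappa_i$ to be four times the computed mean square.

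Solve the systems in parallel by CG, with the known preconditioner $I+Z^{1/2}(GG^T+\hat\Delta_0)Z^{1/2}$. The preconditioned eigenvalues are at least one, and fewer than $N$ of them exceed $1+N^2$. As in [4], multiply a Chebyshev polynomial for $[1,1+N^2]$ by the factors $1-x/\lambda$ for these outliers $\lambda$. This shows that $N+j$ steps reduce the $K$-norm of the error by a factor $2e^{-cj/N}$.

The initial squared error $y^TK^{-1}y$ has mean $d$, and $\|K\|\le\Lambda$. By Markov's inequality, $CNL$ steps suffice for all samples with probability at least $0.99$. ∎

**Theorem 3.4 (upper bound).** *Let $0<\varepsilon\le\frac12$, and let the integer budget $r<d$ satisfy*

$$r\ge C\big(\varepsilon^{-1}d_{\rm eff}\log d+\varepsilon^{-2}\big). \tag{3.9}$$

*With probability at least $0.9$, a randomized algorithm finds a set $S$ of $r$ sensors with*

$$\Psi(S)\ge\max_{|S'|=r}\Psi(S')-p\varepsilon$$

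*at either of the following costs.*

*(a) It uses at most $Cp\,N(\Delta)L^4$ solves.*

*(b) Given integers $1\le R\le q$ with $\lambda_q(\Delta)\le\varepsilon R^2$, it uses at most $C(qL+pRL^4)$ solves in at most $CRL^4$ rounds.*

*Without (3.9), the same conclusions hold for a set with $|S|\le r+C(\varepsilon^{-2}d_{\rm eff}\log d+\sqrt r)$.*

*Proof.* It suffices to obtain a loss of $4p\varepsilon$, because replacing $\varepsilon$ by $\varepsilon/4$ at most doubles $N$.

*Initialization.* For (a), start with $\Omega$ empty. For (b), take $\Omega=\Delta^{\lceil\log d\rceil}\Omega'$, where $\Omega'$ is Gaussian with $2(q+1)$ columns. Forming $\Omega$ and $\Delta\Omega$ costs $CqL$ solves in $CL$ rounds. The error bound for randomized power iteration [11, Corollary 10.10], applied to $B^T$, gives

$$\mathbb E\|B(I-P_0)\|\le(C\sqrt d)^{1/(2\lceil\log d\rceil+1)}\sqrt{\lambda_q(\Delta)}\le C\sqrt{\lambda_q(\Delta)} .$$

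The error is zero if $\Omega'$ has at least $\operatorname{rank}B$ columns. With probability at least $0.96$, we thus have $\|\Delta-\hat\Delta_0\|\le C\varepsilon R^2$, and so $N(\Delta-\hat\Delta_0)\le CR$.

Run Algorithm 1 with budget $r'=(1-\varepsilon)r$, and apply Lemma 3.3 to its output $z$. This gives the stated costs, and no further solves are needed. By (2.1), $\Psi_{r'}^*\ge\Psi_r^*-p\varepsilon$.

*Sampling.* Condition on the success of Lemma 3.3, and let $\beta=8\log(100d)$. Include each sensor $i$ in $S$ independently, with probability

$$\pi_i=\min\{1,\ z_i(1+\beta\tilde\kappa_i)\}.$$

Put $\xi_i=(z_i/\pi_i)\mathbf 1_{i\in S}$. Then $\mathbb E\xi_i=z_i$ and $\operatorname{Var}\xi_i\le z_i$. Since $\xi_i\le\mathbf 1_{i\in S}$, we have $\Psi(S)\ge\Psi(\xi)$.

Write $M=M(z)$. Eigenvalue interlacing gives

$$\sum_iz_i\kappa_i=\operatorname{tr}(I-M^{-1})\le d_{\rm eff}.$$

By Chebyshev's inequality, with probability at least $0.99$,

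$$|S|\le r'+C(\beta d_{\rm eff}+\sqrt{r'}).$$

Under (3.9), this is at most $r$.

The matrix $M^{-1/2}M(\xi)M^{-1/2}$ has mean $I$, and equals the identity outside a fixed subspace of dimension at most $d$. Each of its random summands has norm at most $1/\beta$. Its deterministic part can be split into positive semidefinite summands with the same bound. The matrix Chernoff inequality [21] gives

$$\mathbb P\{M(\xi)\not\succeq(1-u)M\}\le d\,e^{-u^2\beta/2},\qquad0<u<1. \tag{3.10}$$

So $M(\xi)\succeq M/2$ with probability at least $0.99$.

*Loss in EIG.* Let $\Theta,U,E,D$ be the quantities of the final iteration. The function $\mathcal L(\cdot,\cdot,\xi)$ is a quadratic form with matrix $M(\xi)$ plus a convex function. Its gradient at $(\Theta,U)$ is $(0,D)+\Xi$, where

$$\Xi=\sum_i(\xi_i-z_i)a_ie_i^T .$$

Minimize its quadratic lower bound, using $M(\xi)\succeq I$ and $M(\xi)\succeq M/2$. This gives

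$$\Psi(\xi)\ge\hat\Psi(z)+\tfrac12\sum_i(\xi_i-z_i)|e_i|^2-|D|^2-2|M^{-1/2}\Xi|^2 .$$

Only indices with $z_i<1$ contribute to the random terms. For them, (3.5) and $\eta\le p\varepsilon$ give $|e_i|^2\le2p/r'$. Hence

$$\operatorname{Var}\Big(\tfrac12\sum_i(\xi_i-z_i)|e_i|^2\Big)\le\frac{p^2}{r'},\qquad\mathbb E|M^{-1/2}\Xi|^2\le\frac{2p\,d_{\rm eff}}{r'} .$$

Apply (3.3) and the inequalities of Chebyshev and Markov. Outside a further event of probability $0.02$,

$$\Psi(S)\ge\Psi_{r'}^*-2p\varepsilon-Cp\Big(\frac{d_{\rm eff}}{r'}+\frac1{\sqrt{r'}}\Big)\ge\Psi_r^*-4p\varepsilon .$$

The failure probabilities sum to at most $0.1$. Adding sensors to reach $|S|=r$ cannot lower the EIG.

For the last assertion, take $r'=r$ and $\beta=2\varepsilon^{-2}\log(100d)$. Apply (3.10) with $u=\varepsilon$, followed by (2.1) and (3.3). ∎

## 4. Lower bound on the number of model solves

### 4.1. Finding a null vector

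The lower bound rests on the difficulty of finding the null space of a nearly square Gaussian matrix. A *batch* consists of at most $h$ products with the matrix, or at most $h$ products with its transpose.

**Lemma 4.1.** *Let $Y\in\mathbb R^{n\times(n-h)}$ be standard Gaussian, and let $\Pi$ be the orthogonal projector onto $\ker Y^T$. Suppose an algorithm, whose other inputs are independent of $Y$, makes $k\ge1$ adaptive batches with $8kh\le n$. If it outputs a vector $a$ with $|a|\le1$, then*

$$\mathbb E|\Pi a|^2\le100\,kh/n .$$

*Proof.* We reveal more than the algorithm asks for, so as to maintain the following description. After $t$ batches, $Y$ is a known matrix plus an isometrically embedded block $Y_t$. This block has size $m\times(m-h)$, where $m=n-th$. It is standard Gaussian and independent of everything revealed. Moreover,

$$\ker Y^T=\Phi_1\cdots\Phi_t\ker Y_t^T$$

for known matrices $\Phi_1,\dots,\Phi_t$.

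The next batch can be answered by a batch on $Y_t$, which we enlarge to exactly $h$ orthonormal vectors. A subscript $\perp$ denotes an orthonormal basis of the orthogonal complement.

*A forward batch $Y_tU$.* Let $\Phi_{t+1}$ be an orthonormal basis of the complement of the range of $Y_tU$. Reveal everything except

$$Y_{t+1}=\Phi_{t+1}^TY_tU_\perp .$$

The description is preserved, because every null vector of $Y_t^T$ is orthogonal to the range of $Y_tU$. In this case put $W_{t+1}=0$.

*An adjoint batch $Y_t^TW$.* Take a QR factorization $Y_t^TW=UT$. Reveal everything except $Y_{t+1}=W_\perp^TY_tU_\perp$. In particular, reveal $V=W_\perp^TY_tU$. Both $V$ and $Y_{t+1}$ are standard Gaussian, independent of each other and of $Y_t^TW$. Since

$$Y_t^T(Wu+W_\perp v)=U(Tu+V^Tv)+U_\perp Y_{t+1}^Tv,$$

the description holds with

$$\Phi_{t+1}=W_\perp-WT^{-1}V^T .$$

In this case put $W_{t+1}=W$.

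We claim that, conditionally on the past, every known vector $x$ satisfies

$$\big(\mathbb E|\Phi_{t+1}^Tx|^{2h}\big)^{1/h}\le(1+10h/n)\,|x|^2. \tag{4.1}$$

This is immediate for a forward batch. For an adjoint batch, $T^TT$ is an $h\times h$ Wishart matrix with $m-h$ degrees of freedom. Hence $s^2:=|T^{-T}W^Tx|^2$ has the law of $|W^Tx|^2/\chi^2_{m-2h+1}$.

Given $T$, the vector $\Phi_{t+1}^Tx$ is distributed as $x'+s\gamma$, where $x'=W_\perp^Tx$ and $\gamma\sim\mathcal N(0,I_{m-h})$. The moment formula for the noncentral chi-square law gives

$$\mathbb E_\gamma|x'+s\gamma|^{2h}=\sum_{j=0}^h\binom hj|x'|^{2j}s^{2(h-j)}\prod_{i=j}^{h-1}(m-h+2i)\le\big(|x'|^2+(m+h)s^2\big)^h .$$

Also $\mathbb E(\chi_\nu^2)^{-h}\le(\nu-2h)^{-h}$ for $\nu>2h$. By Minkowski's inequality, the left side of (4.1) is at most

$$|x'|^2+\frac{m+h}{m-4h}\,|W^Tx|^2 .$$

Since $m-4h\ge n-4kh\ge n/2$, this proves (4.1).

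Iterating (4.1), every fixed unit vector $u\in\mathbb R^h$ satisfies

$$\big(\mathbb E|\Phi_k^T\cdots\Phi_t^TW_tu|^{2h}\big)^{1/h}\le e^{10kh/n}\le4 .$$

The unit sphere of $\mathbb R^h$ has a $\frac12$-net of at most $5^h$ points. Therefore

$$\mathbb E\|W_t^T\Phi_t\cdots\Phi_k\|^2\le4\,(5^h4^h)^{1/h}=80 .$$

For both kinds of batch, $|\Phi_tv|^2=|v|^2+|W_t^T\Phi_tv|^2$. So $\Phi=\Phi_1\cdots\Phi_k$ satisfies

$$|\Phi v|^2=|v|^2+\sum_{t=1}^k|W_t^T\Phi_t\cdots\Phi_kv|^2 .$$

It follows that $\Phi^T\Phi\succeq I$ and $\mathbb E\|\Phi\|^2\le81k$.

Finally, let $Q$ be an orthonormal basis of $\ker Y_k^T$. This subspace is uniformly distributed and independent of $(\Phi,a)$. Since $\Phi^T\Phi\succeq I$,

$$\Pi=\Phi Q(Q^T\Phi^T\Phi Q)^{-1}Q^T\Phi^T\preceq\Phi QQ^T\Phi^T .$$

Thus $\mathbb E|\Pi a|^2\le81kh/(n-kh)\le100kh/n$. ∎

### 4.2. Reduction to sensor placement

For a nonincreasing nonnegative sequence $\lambda=(\lambda_j)$, let $\mathcal C(\lambda)$ be the class of problems with $d$ candidates, a scalar goal, $|G_i|\le1$ for all $i$, and $\lambda_j(\Delta)\le\lambda_j$ for all $j$. An algorithm is given $G$ and $\lambda$. It *succeeds* on this class if, for every member, it returns with probability at least $2/3$ a set of $r$ sensors whose EIG is within $\varepsilon$ of the best such set.

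**Theorem 4.2 (lower bound).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\ell_\varepsilon=\log(1/\varepsilon)$ and $1\le R\le q$. Assume*

$$r\ge Cq\ell_\varepsilon/\sqrt\varepsilon,\qquad d\ge3r .$$

*If a randomized algorithm succeeds on $\mathcal C(\lambda)$ using at most $q$ solves in at most $R$ rounds, then*

$$\lambda_{\lceil Cq\ell_\varepsilon\rceil}\le C\ell_\varepsilon^3\,\varepsilon R^2 .$$

*Proof.* We construct a problem in which the sensor counts of any good design reveal a null vector. Set

$$h=\lceil q/R\rceil+1,\qquad\theta^2=c_0/\ell_\varepsilon,\qquad\omega=C_1\varepsilon/\theta^2,\qquad n=\lceil C_2q\ell_\varepsilon\rceil .$$

The constants $c_0,C_1,C_2$ are fixed below, in that order. The hypothesis on $r$ ensures that $r\ge4(n+1)/\sqrt\varepsilon$.

*Step 1: the problem.* Let $u_0=\mathbf 1/\sqrt{n+1}\in\mathbb R^{n+1}$, and identify $u_0^\perp$ with $\mathbb R^n$. Take $Y$ as in Lemma 4.1, with columns in $u_0^\perp$. Independently, take $b\sim\mathcal N(0,I/h)$ in $u_0^\perp$. Define

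$$B_0=\sqrt{\frac{\omega(n+1)}r}\ \Big[\ \frac{\sqrt n}hY\quad\ b-\theta u_0\ \Big].$$

There are $n+1$ sensor types. Type $i$ has goal coefficient $1$, and its row of $B$ is row $i$ of $B_0$. Each type has $\lceil2r/(n+1)\rceil\le3r/(n+1)$ copies. The remaining candidates have zero rows. If a design uses any of them, we replace them by unused copies, which cannot lower its EIG.

For an absolute constant $C_0$, the following bounds hold together with probability at least $0.95$:

$$\|Y\|\le C_0\sqrt n,\qquad|b|\le C_0\sqrt{n/h},\qquad C_0^{-1}\le|\Pi b|\le C_0,\qquad|Y^+b|\le C_0\sqrt n/h. \tag{4.2}$$

The first two are standard Gaussian bounds [22]. The third holds because $h|\Pi b|^2\sim\chi_h^2$. The fourth follows from the inverse Wishart mean, which gives $\mathbb E|Y^+b|^2=(n-h)/(h(h-1))$.

Under (4.2), $\Delta$ has rank at most $n$, and

$$\|\Delta\|\le C\omega n^2/h^2\le C_3\ell_\varepsilon^3\,\varepsilon R^2 .$$

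Suppose that $\lambda_n>C_3\ell_\varepsilon^3\varepsilon R^2$. Then the problem belongs to $\mathcal C(\lambda)$ whenever (4.2) holds. We derive a contradiction.

*Step 2: its EIG.* Suppose a design takes $r\pi_i$ sensors of type $i$. Then $\sum_i\pi_i=1$ and $\pi_i\le3/(n+1)$. Use the identity

$$(g^TK^{-1}g)^{-1}=\min\{w^TKw:g^Tw=1\},$$

and split the weight $w_i$ equally among the selected copies of type $i$. This gives

$$\Psi=\frac12\log\Big(1+\frac r{1+\mathcal D(\pi)}\Big),\qquad\mathcal D(\pi)=\min_{\mathbf 1^Tw=1}\Big[\sum_i\frac{(w_i-\pi_i)^2}{\pi_i}+r|B_0^Tw|^2\Big].$$

Here $w_i=0$ whenever $\pi_i=0$, and those terms are omitted. If $w=(u_0+x)/\sqrt{n+1}$ with $x\in u_0^\perp$, then

$$r|B_0^Tw|^2=\omega\Big[\frac n{h^2}|Y^Tx|^2+(b^Tx-\theta)^2\Big]. \tag{4.3}$$

*Step 3: a good design exists.* The vector $x^*=\theta\,\Pi b/|\Pi b|^2$ makes (4.3) vanish. Its weights are $w_i^*=(1+t_i)/(n+1)$, where $t=\sqrt{n+1}\,x^*$.

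The direction of $x^*$ is uniform in $u_0^\perp$, and $|x^*|\le C_0\theta$ under (4.2). Coordinates of a uniform unit vector have sub-Gaussian tails at scale $n^{-1/2}$. Hence

$$\mathbb E\Big[\mathbf 1_{(4.2)}\,\frac1{n+1}\sum_it_i^2\,\mathbf 1_{|t_i|>1/4}\Big]\le Ce^{-c/\theta^2}\le\varepsilon^2,$$

once $c_0$ is small. For small $\varepsilon_0$, there is thus an event of probability at least $0.9$ on which (4.2) holds and the average above is at most $\varepsilon/16$. We work on this event.

Clip the entries of $t$ to $[-\frac14,\frac14]$ and subtract their mean. The resulting vector $t'$ has sum zero and entries in $[-\frac12,\frac12]$. Since $t$ also has sum zero, $|t-t'|^2\le(n+1)\varepsilon/16$.

Round the numbers $r(1+t_i')/(n+1)$ up or down to integers $r\pi_i$ with sum $r$. This is a feasible design with $\pi_i\ge1/(4(n+1))$. Testing with $w^*$ gives

$$\mathcal D(\pi)\le8\Big[\frac{|t-t'|^2}{n+1}+\frac{(n+1)^2}{r^2}\Big]\le\varepsilon .$$

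*Step 4: every good design reveals a null vector.* By Step 3, a successful output $\pi$ has EIG at least $\frac12\log(1+r)-\frac32\varepsilon$. Thus

$$\frac r{1+r}\cdot\frac{\mathcal D(\pi)}{1+\mathcal D(\pi)}\le3\varepsilon,$$

and so $\mathcal D(\pi)\le12\varepsilon$.

Write $\pi=(u_0+a)/\sqrt{n+1}$ with $a\in u_0^\perp$. The bound $\pi_i\le3/(n+1)$ gives $|a|^2\le2$. Together with (4.3), it also shows that the minimizer $x$ in $\mathcal D(\pi)$ satisfies

$$|x-a|\le6\sqrt\varepsilon,\qquad\max\Big\{\frac{\sqrt n}h|Y^Tx|,\ |b^Tx-\theta|\Big\}\le\theta\sqrt{12/C_1}.$$

Decompose $b=\Pi b+YY^+b$ and use (4.2):

$$\theta\le C_0\big(|\Pi a|+6\sqrt\varepsilon\big)+(1+C_0)\,\theta\sqrt{12/C_1}.$$

For large $C_1$ and small $\varepsilon_0$, this forces $|\Pi a|\ge\theta/(2C_0)$. It happens with probability at least $0.9\cdot\frac23$. Therefore $\mathbb E|\Pi a|^2\ge c/\ell_\varepsilon$.

*Step 5: contradiction.* Give the algorithm $b$. On problems outside the class, stop it when it would exceed its limits and return an arbitrary design. Each solve is then simulated by one product with $Y$ or $Y^T$.

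Split each round into its forward and adjoint solves, and split these into batches of size at most $h$. This gives at most $2R+q/h\le3R$ batches, and $3Rh\le9q$. Lemma 4.1, applied to $a/\sqrt2$, gives

$$\mathbb E|\Pi a|^2\le\frac{1800\,q}n\le\frac{1800}{C_2\ell_\varepsilon}.$$

For large $C_2$, this contradicts Step 4. Hence $\lambda_n\le C_3\ell_\varepsilon^3\varepsilon R^2$, and the theorem follows because $\lambda$ is nonincreasing. ∎

An algorithm with $q$ solves has at most $q$ rounds. Under the hypotheses of Theorem 4.2, it therefore needs

$$q\ge c\,\ell_\varepsilon^{-3/2}\min\{j:\lambda_j\le\varepsilon j^2\}.$$

This matches Theorem 3.4(a) up to logarithmic factors.

## 5. Scalability with respect to parameter and data dimensions

The parameter dimension does not appear in Theorem 3.4. For point observations of a field with Sobolev regularity, the number of candidates enters part (a) only through logarithms.

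**Proposition 5.1.** *Let the candidates be point observations of a field $u$ on a bounded Lipschitz domain in $\mathbb R^{n_x}$, with noise variances at least $\sigma^2$. Suppose the linear map from the whitened parameter to $u$ has norm at most one into $H^s$, where $\alpha:=2s/n_x>1$. Then*

$$\bar\lambda_j(\Delta)\le C\frac r{\sigma^2}j^{-\alpha},\qquad N(\Delta)\le C\Big(1+\frac r{\sigma^2\varepsilon}\Big)^{1/(\alpha+2)},\qquad d_{\rm eff}\le p+C\Big(\frac r{\sigma^2}\Big)^{1/\alpha},$$

*where $C$ depends only on the domain and $s$.*

*Proof.* Extend $u$ boundedly to a cube, and divide the cube into about $cj$ equal subcubes. On each, require the moments of $u$ of degree less than $s$ to vanish. These are at most $j$ linear conditions on the whitened parameter $\vartheta$.

On the resulting subspace, the Bramble–Hilbert lemma and Sobolev embedding [6] give $\sup|u|^2\le Cj^{1-\alpha}|\vartheta|^2$. The compression of $A^TZA$ to that subspace therefore has trace at most $Cr\sigma^{-2}j^{1-\alpha}$. By interlacing,

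$$\lambda_{2j}(A^TZA)\le Cr\sigma^{-2}j^{-\alpha}.$$

Sobolev embedding alone covers bounded $j$. Since $B^TZB$ is a principal block of $A^TZA$, the first bound follows. The other two follow from the definitions. ∎

For fixed $p$, $\sigma$ and $\varepsilon$, and $d$ polynomial in $r$, condition (3.9) thus holds for all large budgets. The exponent $1/(\alpha+2)$ cannot be improved from spectral information alone.

**Corollary 5.2.** *Fix $\alpha>1$ and $0<\varepsilon\le\varepsilon_0$. Let $\lambda_j=rj^{-\alpha}$ and $3r\le d\le r^{O(1)}$. As $r\to\infty$, the least number of solves that succeeds on $\mathcal C(\lambda)$ is*

$$\Omega\big(r^{1/(\alpha+2)}\big)\quad\text{and}\quad O\big(r^{1/(\alpha+2)}\log^4r\big).$$

*Every successful algorithm with at most $R$ rounds needs $\Omega\big((r/R^2)^{1/\alpha}\big)$ solves.*

*Proof.* On this class, $d_{\rm eff}=O(r^{1/\alpha})$, $N(\Delta)=O(r^{1/(\alpha+2)})$ and $L=O(\log r)$. Theorem 3.4(a), stopped at its cost bound, gives the upper bound. By Theorem 4.2, either $q=\Omega(r)$ or $rq^{-\alpha}=O(\min\{R,q\}^2)$. Both lower bounds follow. ∎

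For example, a squared inverse elliptic prior in two dimensions, as used in [24], gives $\alpha=2$ when the observed field has the corresponding $H^2$ bound on the sensor region. For this decay, the worst-case cost falls from order $r^{1/2}$ for offline methods to about $r^{1/4}$.

## 6. Conclusions

For scalar goals and sufficiently large budgets, we have determined the worst-case cost of goal-oriented sensor placement up to logarithmic factors. With $R$ sequential rounds, one must pay for the eigenvalues above $\varepsilon R^2$, and paying for these is enough. Offline compression lies at one end of this trade-off. At the other end, finding a nearly optimal design costs no more, up to logarithms, than the CG bound for one inversion. The upper bound also covers vector goals, with an extra factor $p$.

The results count model solves in exact arithmetic, and we report no numerical experiments. The lower bound ranges over all models with a given spectral bound, so a particular PDE may be easier. The improvement is polynomial for algebraic decay; for exponential decay, the logarithmic factors absorb it. For budgets below (3.9), our guarantee for discrete designs requires additional sensors.
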